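# A Short Proof of the Sensitivity Theorem for Variational Sets of Perturbation Maps

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh and Khanh proved that the higher-order variational sets of a feasible-set map and of its perturbation map have the same minima. Their theorem assumes an ordering cone with a compact convex base, local domination, and either a domination condition or a singular condition on the variational sets. We derive it, with unchanged hypotheses, from a single extraction of a subsequence. The same argument covers both alternative conditions, both types of variational sets, all orders, and the counterpart for weak minima. We also recover their formulas for constrained problems when the lower-order directions in the decision space vanish, and show that these formulas can fail otherwise.

**Keywords** Vector optimization · Sensitivity analysis · Perturbation maps · Variational sets · Domination property

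**Mathematics Subject Classification:** 90C31, 90C29, 49J53

## 1 Introduction

The optimal values of a vector optimization problem form a set. When the problem depends on a parameter, they define a set-valued map, called the perturbation map. A basic task of sensitivity analysis is to obtain information on a derivative of this map from the corresponding derivative of the feasible-set map, which is usually easier to compute.

For contingent derivatives, Tanino [2] gave conditions under which the minima of the latter derivative belong to the former. Shi [3] proved that the two derivatives have the same minima, under a condition on an auxiliary derivative. Weak minima were treated in [4]. Anh and Khanh [1] established such results in every order for the variational sets of Khanh and Tuan [5, 6]. Later studies concern radial-contingent derivatives [7], adjacent derivatives [8], variational sets of proper perturbation maps [9], and second-order Dini derivatives of solution maps [10]. In [1, 8, 9], one first relates the derivatives of a map $F$ to those of its profile map $F+K$, and then applies these relations to perturbation maps.

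Our purpose is to give a direct proof of the main result of [1], namely Theorem 4.1 there together with its weak versions, Theorems 4.2 and 4.3. (Numbers refer to the manuscript version of [1].) The original proof rests on five propositions about profile maps and uses a different compactness argument for each of the two alternative hypotheses. We know of no later simplification. Here one normalization produces a single vector that serves both hypotheses, and no preliminary result on profile maps is needed. No result from the literature is used in the proofs. The sources of the ideas are given in Remark 3.1.

Sect. 2 contains notation and two elementary facts. The main argument is in Sect. 3, and the theorems of Anh and Khanh are deduced in Sect. 4. Sect. 5 deals with constrained problems, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $U$ and $Y$ are real normed spaces, $B_Y$ is the closed unit ball of $Y$, and $K\subseteq Y$ is a closed convex cone. Cones contain the origin. A pointed convex cone $C$, closed or not, defines a partial order by $a\le b$ iff $b-a\in C$. We write $\mathrm{Min}_C A$ for the set of minimal elements of $A\subseteq Y$. The set $A$ has the *domination property* for $C$ iff $A\subseteq \mathrm{Min}_C A+C$.

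If $\mathrm{int}K\ne\emptyset$, put
$$\mathrm{WMin}_K A=\{a\in A: A\cap(a-\mathrm{int}K)=\emptyset\}.$$
The set $A$ has the *weak domination property* iff $A\subseteq \mathrm{WMin}_K A+(\mathrm{int}K\cup\{0\})$.

A *base* of a cone $D$ is a nonempty set $Q$ with $D=\mathbb R_+Q$ and $0\notin\mathrm{cl}\,Q$. A cone with a convex base is pointed. We use two standard facts.

**(P1)** *If a closed cone $D$ has a compact base $Q$, then $D\cap B_Y$ is compact.*

Indeed, it is a closed subset of the compact set $[0,1/\delta]\,Q$, where $\delta=\min_{q\in Q}\|q\|>0$.

**(P2)** *If $C$ is a pointed convex cone and $B\subseteq A\subseteq B+C$, then $\mathrm{Min}_C A=\mathrm{Min}_C B$.*

Indeed, a minimum of $A$ lies above a point of $B$, hence equals it, and is minimal in the smaller set $B$. Conversely, let $b\in\mathrm{Min}_C B$, $a\in A$ and $a\le b$. Choose $b'\in B$ with $b'\le a\le b$. Then $b'=b$, so $a=b$.

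## 3 Variational Sets of Set-Valued Maps

Fix $(u_0,y_0)\in U\times Y$, an integer $m\ge1$, and $v_1,\dots,v_{m-1}\in Y$. These data are omitted from the notation. Let $R=\{1\}$ (type 1) or $R=(0,\infty)$ (type 2). For $H:U\rightrightarrows Y$, $u\in U$ and $t>0$, put
$$\Delta H(u,t)=\left\{\frac{r(y-y_0)-tv_1-\dots-t^{m-1}v_{m-1}}{t^m}:\ y\in H(u),\ r\in R\right\}.$$
This operation preserves inclusions. For a cone $D$, let $(H+D)(u)=H(u)+D$. Since $rt^{-m}D=D$,
$$\Delta(H+D)(u,t)=\Delta H(u,t)+D. \tag{1}$$

**Definition 3.1** ([1, 5, 6]) Consider all sequences $z_n\in\Delta H(u_n,t_n)$ with $u_n\to u_0$ and $t_n\to0^+$.

(i) The *variational set* $L(H)$ consists of the limits of those sequences $z_n$ that converge.

(ii) The *singular variational set* $L^\infty(H)$ consists of the limits of the convergent sequences $\lambda_nz_n$ with $\lambda_n\to0^+$.

(iii) $H$ has a *proto-variational set* iff, for every $v\in L(H)$, every $u_n\to u_0$ in $\mathrm{dom}H$ and every $t_n\to0^+$, there are $z_n\in\Delta H(u_n,t_n)$ with $z_n\to v$.

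For type 1, $(L,L^\infty)$ is the pair $(V^m,V^{\infty(m)})$ of [1]. For type 2, it is $(W^m,W^{\infty(m)})$: cancel one factor $t$ in the quotient and note that $r/t$ ranges over $(0,\infty)$. Statements written with $L$ apply to both types.

**Theorem 3.1** *Let $C$ be a pointed convex cone and $D\subseteq C$ a closed convex cone with a compact base. Let $M,F:U\rightrightarrows Y$ satisfy*
$$M(u)\subseteq F(u)\subseteq M(u)+D\quad\text{for all $u$ near $u_0$}. \tag{2}$$
*Assume one of the following:*

(a) *$L(F+D)$ has the domination property for $C$;*

(b) *$L^\infty(F)\cap(-D)=\{0\}$.*

*Then $\mathrm{Min}_C L(F)=\mathrm{Min}_C L(M)$.*

*Proof* Put $P=L(F+D)$. Since $L(M)\subseteq L(F)\subseteq P$, by (P2) it suffices to show that $P\subseteq L(M)+C$.

Let $v\in P$. By (1) and (2), we can write $v=\lim(z_n+d_n)$, where $d_n\in D$ and
$$z_n\in\Delta M(u_n,t_n)\subseteq\Delta F(u_n,t_n),\qquad u_n\to u_0,\quad t_n\to0^+.$$
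Set $\lambda_n=1/(1+\|d_n\|)$. By (P1), along a subsequence $(\lambda_n,\lambda_nd_n)\to(\lambda,d)\in[0,1]\times D$, with $\lambda+\|d\|=1$. Hence
$$\lambda_nz_n\to\lambda v-d,\qquad z_n+(1-\lambda_n)d_n\to v-d. \tag{3}$$

If $\lambda>0$, the first limit gives $z_n\to v-d/\lambda$, so $v\in L(M)+C$.

If $\lambda=0$, then $d\ne0$. The first limit gives $-d\in L^\infty(F)$, so (b) fails. The second gives $v-d\in P$ by (1), so $v\notin\mathrm{Min}_C P$.

Thus $v\in L(M)+C$ whenever (b) holds or $v\in\mathrm{Min}_C P$. This settles case (b). In case (a), it yields $P\subseteq\mathrm{Min}_C P+C\subseteq L(M)+C$. □

**Remark 3.1** (i) Each limit in (3) has a precedent. Removing part of the cone component to contradict minimality is an idea of Tanino [2], used in [1, Propositions 3.2 and 3.3]. Normalizing an unbounded cone component to find a singular direction goes back, in this subject, to Shi [3], and is used in [1, Proposition 3.4]. The use of a smaller cone for weak minima follows [1, 4]. Treating finite limits and directions at infinity together is the viewpoint of the cosmic closure of Rockafellar and Wets [11, Chap. 3].

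(ii) The simplification has two sources. First, $\lambda_nd_n$ is both the removed part and the normalized direction. In [1], one argument by contradiction, with an $\epsilon$-truncation, shows that the cone components tend to zero at a minimum. A second one shows that they are bounded under the singular condition. Both are replaced by (3).

Second, $v$ is decomposed along $M$ from the start. The proof in [1] establishes the sum rule $L(F+K)=L(F)+K$, applies it to both the feasible-set map and the perturbation map, and requires a parallel development for weak minima. These steps are not needed here.

## 4 Variational Sets of Perturbation Maps

For $F:U\rightrightarrows Y$, the perturbation map and the weak perturbation map are
$$G(u)=\mathrm{Min}_K F(u),\qquad S(u)=\mathrm{WMin}_K F(u).$$
The next three statements are Theorems 4.1–4.3 of [1]. In the first two, parts (i) and (ii) of the original correspond to $L=V^m$ and $L=W^m$.

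**Theorem 4.1** *Let $K$ have a compact convex base, $y_0\in G(u_0)$, and $F(u)\subseteq G(u)+K$ for all $u$ near $u_0$. Suppose that $L(F+K)$ has the domination property for $K$, or that $L^\infty(F)\cap(-K)=\{0\}$. Then*
$$\mathrm{Min}_K L(F)=\mathrm{Min}_K L(G).$$

*Proof* Take $M=G$ and $C=D=K$ in Theorem 3.1. □

**Theorem 4.2** *Let $\hat K\subseteq\mathrm{int}K\cup\{0\}$ be a closed convex cone with a compact convex base. Let $y_0\in S(u_0)$, and $F(u)\subseteq S(u)+\hat K$ for all $u$ near $u_0$. Suppose that $L(F+\hat K)$ has the weak domination property, or that $L^\infty(F)\cap(-\hat K)=\{0\}$. Then*
$$\mathrm{WMin}_K L(F)=\mathrm{WMin}_K L(S).$$

*Proof* Since $S(u_0)\neq\emptyset$, we have $0\notin\mathrm{int}K$. Hence $C=\mathrm{int}K\cup\{0\}$ is a pointed convex cone, $\mathrm{Min}_C=\mathrm{WMin}_K$, and weak domination is domination for $C$. Take $M=S$ and $D=\hat K$ in Theorem 3.1. □

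**Theorem 4.3** *Let the hypotheses of Theorem 4.2 hold with $L=V^m$, and let $F$ have a proto-variational set of type 1. Then*
$$V^m(S)=\mathrm{WMin}_K V^m(F).$$

*Proof* Theorem 4.2 gives the inclusion $\supseteq$. For the converse we use the direct argument of [1, Proposition 4.1]. Let $z_n\in\Delta S(u_n,t_n)$ converge to $v$, where $u_n\to u_0$ and $t_n\to0^+$. Then $v\in V^m(F)$. Suppose that $v-v'\in\mathrm{int}K$ for some $v'\in V^m(F)$. Choose $z_n'\in\Delta F(u_n,t_n)$ with $z'_n\to v'$. Then $z_n-z_n'\in\mathrm{int}K$ for large $n$. This is impossible, because for type 1 we have $\Delta S(u_n,t_n)=\mathrm{WMin}_K\Delta F(u_n,t_n)$. □

Compactness was used only once, but it cannot be replaced by closedness and boundedness of the base.

**Example 4.1** Let $U=\mathbb R$, $Y=\ell^1$ with unit vectors $e_n$, and $K=\ell^1_+$. This cone has the closed bounded convex base $\{y\in K:\sum_i y_i=1\}$. Take $m=1$, $(u_0,y_0)=(0,0)$ and $a=e_1-e_2$. Define
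$$F(0)=\{0\},\qquad F(1/n)=\{a/n,\ (a-e_n)/n\}\quad(n\ge3),$$
and $F(u)=\emptyset$ elsewhere. Then $G(1/n)=\{(a-e_n)/n\}$, and $F(u)\subseteq G(u)+K$ for all $u$.

A sequence $s_j(a-e_{n_j})$ with $n_j\to\infty$ converges in $\ell^1$ only if $s_j\to0$. So, for both types, $L(G)=\{0\}$ and $L(F)=L^\infty(F)=\mathbb R_+a$. The singular condition holds, but $\mathrm{Min}_K L(F)=\mathbb R_+a\neq\mathrm{Min}_K L(G)$.

## 5 Applications to Constrained Problems

Let $Z$ be a normed space, $X:U\rightrightarrows Z$ a constraint map, and $\Phi:Z\times U\rightrightarrows Y$ an objective map. Put
$$F(u)=\bigcup_{x\in X(u)}\Phi(x,u),\qquad \widetilde X(u,y)=\{x\in X(u):y\in\Phi(x,u)\}.$$
Fix $x_0\in\widetilde X(u_0,y_0)$ and $w_1,\dots,w_{m-1}\in Z$, and write
$$p(t,x)=x_0+\sum_{i=1}^{m-1}t^iw_i+t^mx,\qquad q(t,z)=y_0+\sum_{i=1}^{m-1}t^iv_i+t^mz.$$

**Definition 5.1** ([1]) The *upper variation* $\Phi'(x)$ is the set of limits of sequences $z_n$ such that
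$$q(h_n,z_n)\in\Phi(p(t_n,x_n),u_n)$$
for some $t_n,h_n\to0^+$, $x_n\to x$ and $u_n\to u_0$. The map $\Phi$ has a *proto variation* iff, for every $x$, each point of $\Phi'(x)$ is such a limit, with $h_n=t_n$, for every choice of $t_n\to0^+$, $x_n\to x$ and $u_n\to u_0$.

Let $V^m(X)$ be the variational set of type 1 of $X$ at $(u_0,x_0)$ relative to $w_1,\dots,w_{m-1}$, and put
$$E=\bigcup_{x\in V^m(X)}\Phi'(x).$$
The assumptions made on these data in [1, Sect. 5] are the following.

(A1) $Z$ is finite dimensional and $\Phi$ has a proto variation.

(A2) $\widetilde X(u_0,y_0)=\{x_0\}$ and $\widetilde X$ is calm there. That is, for some $\kappa>0$ and all $(u,y)$ near $(u_0,y_0)$,
$$\widetilde X(u,y)\subseteq x_0+\kappa\|(u,y)-(u_0,y_0)\|B_Z.$$

(A3) If $x_0+h_na_n\in\widetilde X(u_n,y_0+t_nb_n)$, where $t_n,h_n\to0^+$, $u_n\to u_0$, $b_n\to0$ and $a_n\to a$, then $a=0$.

In [1], (A3) is written $V_q^1(\widetilde X,(u_0,y_0[0]),x_0)=\{0\}$. It is a strong condition, because $t_n$ and $h_n$ are independent. We add one restriction, which is void for $m=1$:
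$$w_1=\dots=w_{m-1}=0. \tag{4}$$

**Proposition 5.1** *Under (A1)–(A3) and (4), $E=V^m(F)$.*

*Proof* Let $x\in V^m(X)$ and $v\in\Phi'(x)$. Choose $t_n\to0^+$, $u_n\to u_0$ and $x_n\to x$ with $p(t_n,x_n)\in X(u_n)$. As in [1], (A1) gives $z_n\to v$ with $q(t_n,z_n)\in\Phi(p(t_n,x_n),u_n)\subseteq F(u_n)$. So $v\in V^m(F)$.

Conversely, let $y_n=q(t_n,z_n)\in F(u_n)$, where $t_n\to0^+$, $u_n\to u_0$ and $z_n\to v$. Pick $x_n\in\widetilde X(u_n,y_n)$. By (A2), $h_n=\|x_n-x_0\|\to0$. With $s_n=\|y_n-y_0\|^{1/2}+1/n$, we have $y_n=y_0+s_nb_n$, where $s_n\to0^+$ and $b_n\to0$.

If $h_n>0$ infinitely often, a cluster point of the unit vectors $(x_n-x_0)/h_n$ violates (A3). Hence $x_n=x_0=p(t_n,0)$ for large $n$. This gives $0\in V^m(X)$ and $v\in\Phi'(0)$. □

**Theorem 5.1** *Assume (A1)–(A3) and (4), and let $L=V^m$.*

(i) *Under the hypotheses of Theorem 4.1, $\mathrm{Min}_K E=\mathrm{Min}_K V^m(G)$.*

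(ii) *Under the hypotheses of Theorem 4.2, $\mathrm{WMin}_K E=\mathrm{WMin}_K V^m(S)$.*

(iii) *Under the hypotheses of Theorem 4.3, $\mathrm{WMin}_K E=V^m(S)$.*

*Proof* Substitute $E$ for $V^m(F)$ in these theorems. □

These are the formulas of [1, Theorems 5.1–5.3], with $S$ in place of the misprinted $G$ in the second. They are stated there without (4). The next example shows that arbitrary $w_i$ cannot be allowed.

**Example 5.1** Let $U=Z=Y=\mathbb R$, $K=\hat K=\mathbb R_+$, $u_0=x_0=y_0=0$, $m=2$, $v_1=0$ and $w_1=1$. Let $X\equiv\mathbb R$, $\Phi(0,u)=\{0\}$, and $\Phi(x,u)=\{1\}$ for $x\ne0$.

Then $F\equiv\{0,1\}$, $G=S\equiv\{0\}$, $V^2(F)=\{0\}$ and $V^2(F+K)=\mathbb R_+$, so the hypotheses of Theorems 4.1–4.3 hold. Moreover, $\widetilde X(u,y)\subseteq\{0\}$ for $|y|<1$, which gives (A2) and (A3).

If $t_n\to0^+$ and $x_n\to x$, then $t_n+t_n^2x_n\neq0$ for large $n$. Hence every $\Phi'(x)$ is empty, (A1) holds, and $E=\emptyset$. However, the three right-hand sides in Theorem 5.1 equal $\{0\}$.

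## 6 Conclusion

Under the hypotheses of Anh and Khanh, the equality of minima, or of weak minima, follows from the inclusions $L(M)\subseteq L(F)\subseteq L(M)+C$. The nontrivial inclusion comes from the two limits in (3), taken along one subsequence. The order and type of the variational set enter only through monotonicity and identity (1). This proves Theorems 4.1–4.3 of [1] at full strength, the last after one further direct inclusion. The additional restriction (4) concerns only the application to constrained problems.
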